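# Stabilizing Any Tuned Regression Estimator against Outliers: Matching Risk from a Larger Sample under Known Gaussian Design and Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust ridge estimator can have bounded influence for fixed tuning and still be unstable once the tuning is chosen from the data. This paper shows that the accuracy of any data-driven procedure can be kept without its instability. The model is linear regression with $p$ Gaussian regressors and Gaussian errors, with known error scale and known, arbitrarily ill-conditioned design covariance. Take any estimator based on $n$ observations, with root mean squared error $r(\beta)$ under a quadratic loss. For large $N$ with $\sqrt n+2\sqrt p\le(1-\eta)\sqrt N$, an estimator based on $N$ observations is constructed whose error is at most $r(\beta)$ at every $\beta$, up to terms of order $N^{-2}$. With probability at least $1-N^{-10}$, deleting or arbitrarily replacing any fraction $\epsilon\le c$ of the rows moves it by at most $C\{r(\beta)\sqrt{\epsilon\log(e/\epsilon)}+a\,\epsilon\log(e/\epsilon)\}$. Here $a$ is the noise scale in the units of the loss, and $c,C$ depend only on $\eta$. In general, neither term can be improved beyond logarithmic factors. The main tool is an exact result for a Gaussian mean with known variance under squared error: after the noise is divided by $K>1$, every estimator is matched at every parameter value by a $K/(K-1)$-Lipschitz estimator, and no smaller dimension-free constant suffices. The constructions are not computationally efficient.

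**Keywords:** bad leverage; data-driven tuning; empirical sensitivity; Lipschitz estimator; multicollinearity; ridge regression; robust regression

## 1. Introduction

Ridge regression reduces the variance caused by multicollinearity [1], and bounded-influence estimation limits the effect of outlying responses and regressors [2,3]. Robust ridge estimators pursue both aims [4]. The ATLAS-Ridge estimator of Junaid et al. [5] also selects its loss, leverage weights and penalty from the data. Its influence function is proved to be bounded only when these quantities are held fixed, and the restriction matters. On one dataset in [5], deleting the bad-leverage observations moves the coefficients by 0.175% with the tuning fixed and by 11.558% when the tuning is repeated. Stabilizing the full procedure is left open there.

The underlying question goes back to Breiman [6] and is not specific to one tuning rule. Adaptive procedures gain accuracy by reacting to the data. Must that gain come with sensitivity to a few observations, of the kind that deletion diagnostics detect [7]? Existing results leave three gaps.

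First, general stabilization methods control a typical deletion. Soloff et al. [8] prove that bagging any algorithm with bounded output makes it stable under the removal of most single observations. This does not cover the worst subset, or the insertion of bad-leverage points.

Second, results on accuracy under stability or contamination constraints are mainly minimax statements for particular parameter classes [9,10]. A tuned estimator is valued for its risk at favorable coefficient vectors, which a minimax bound does not preserve.

Third, a bound on the error under contamination controls the movement of an estimate only down to the size of its error. The closest earlier work, by Iverson et al. [11], studies the movement directly under the name empirical sensitivity. For a rate-optimal estimator of an unrestricted Gaussian mean in dimension $d$, they identify its order as $\epsilon+\sqrt{\epsilon d/N}$ up to logarithms. That bound depends on the ambient dimension and does not cover adaptive estimators.

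This paper addresses these gaps when the Gaussian laws of the regressors and errors are known. It proves that

1. every rule for estimating a linear image of a Gaussian mean has a Lipschitz version with no larger risk at a lower noise level, with the exact constant when the whole mean is estimated (Theorem 1);
2. every regression estimator based on $n$ observations has a version based on $N$ observations with essentially no larger risk and, with high probability, small movement under arbitrary row replacement (Theorem 2); and
3. the resulting bound on the movement is sharp up to logarithms for least squares on submodels (Proposition 1).

The second statement requires $\sqrt n+2\sqrt p\le(1-\eta)\sqrt N$. When $p/n$ is small, $N/n$ can therefore be close to one. The bound has the form found in [11], with $\sqrt{d/N}$ replaced by the error of the given estimator at the true coefficient vector.

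Section 2 fixes the model, Section 3 develops the Lipschitz construction, and Section 4 defines and analyzes the estimator. Section 5 returns to ridge regression and Section 6 concludes. The longer proofs are in the Supplementary Materials at the end of the paper.

## 2. Model and Contamination Framework

The rows $(\mathbf x_i,y_i)$ are independent and satisfy
$$y_i=\mathbf x_i^\top\beta+\sigma\varepsilon_i,\qquad \beta\in\mathbb R^p. \tag{1}$$

**Assumption 1.** *The variables $\mathbf x_i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent. The positive definite matrix $\Sigma$ and the scale $\sigma>0$ are known.*

No bound is placed on $\beta$ or on the condition number of $\Sigma$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $W,W'$ are independent standard Gaussian vectors.

The target is $B\beta$ for a given nonzero $q\times p$ matrix $B$, under squared Euclidean loss. Put
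$$a=\sigma\|B\Sigma^{-1/2}\|.$$
The choice $B=\mathbf I_p$ gives coefficient error, with $a=\sigma/\sqrt{\lambda_{\min}(\Sigma)}$. The choice $B=\Sigma^{1/2}$ gives prediction error, with $a=\sigma$.

The *reference estimator* $\delta$ is any measurable function of $n$ rows, including whatever tuning it performs. Its root mean squared error is
$$r(\beta)=\{\mathbb E_\beta\|\delta-B\beta\|^2\}^{1/2}\in[0,\infty].$$

Let $D$ be a sample of $N$ rows from Equation (1). A *$k$-modification* $D'$ of $D$ is obtained by deleting or replacing at most $k$ rows. A deleted row is recorded as missing. Replacements are arbitrary in both $\mathbf x$ and $y$, and they may be chosen after inspecting $D$. For $1\le k\le N$ write
$$\ell_k=k\log(eN/k),\qquad \lambda_k=(\ell_k/N)^{1/2},\qquad \lambda_0=0. \tag{2}$$
The sequence $\ell_k$ is increasing, and $\max\{k,\log(eN)\}\le\ell_k\le N$.

## 3. Lipschitz Versions of Arbitrary Rules

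### 3.1. A Resolvent Inequality

Averaging a rule over added noise makes it smooth, but the resulting slope grows with the size of its jumps. The following operation gives a slope that does not depend on the rule.

**Lemma 1** (Resolvent inequality)**.** *Let $M$ be the gradient of a differentiable convex function on $\mathbb R^d$, and let $K>1$. There is a $K/(K-1)$-Lipschitz map $F$ such that*
$$\|F(\theta+\xi)-\theta\|\le\|M(\theta+K\xi)-\theta\|\qquad\text{for all }\theta,\xi\in\mathbb R^d. \tag{3}$$

**Proof.** For each $y$, the equation $w+(K-1)M(w)=Ky$ has a unique solution, because it is the first-order condition of a strongly convex function. Put $F(y)=M(w)$. For two arguments, monotonicity of $M$ gives
$$K\langle y-y',F(y)-F(y')\rangle\ge(K-1)\|F(y)-F(y')\|^2,$$
which proves the Lipschitz bound.

Now let $y=\theta+\xi$ and $w'=\theta+K\xi$. Then $w'-w=(K-1)(F(y)-\theta)$, so monotonicity gives $\langle M(w')-F(y),F(y)-\theta\rangle\ge0$. Hence $\|F(y)-\theta\|^2\le\langle M(w')-\theta,F(y)-\theta\rangle$, and Equation (3) follows. □

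The operation is a rescaled Yosida approximation, built from the resolvent of a monotone map [12]. Its scalar prototype is the passage from hard to firm thresholding [13]. The relevant structure of Gaussian posterior means is also known [14]. Here the operation is used to compare risks at two noise levels through Equation (3).

### 3.2. The Exchange between Noise and Stability

**Theorem 1** (Lipschitz stabilization)**.** *Let $K>1$ and $s>0$, and let $A$ be a $q\times d$ matrix with $\|A\|\le1$. For a measurable $\delta:\mathbb R^d\to\mathbb R^q$, put $r(\theta)^2=\mathbb E\|\delta(\theta+KsW)-A\theta\|^2$.*

*(i) There is a $12K/(K-1)$-Lipschitz map $F$ such that*
$$\mathbb E\|F(\theta+sW)-A\theta\|^2\le r(\theta)^2\qquad\text{for every }\theta\in\mathbb R^d. \tag{4}$$

*(ii) If $A=\mathbf I_d$, then $F$ can be chosen $K/(K-1)$-Lipschitz.*

*(iii) Let $A=\mathbf I_d$ and $L<K/(K-1)$. There are $c>0$, rules $\delta_d$ and finite sets $\Theta_d\subset\mathbb R^d$ with $\max_{\Theta_d}r(\theta)\to0$ such that, for all large $d$, every $L$-Lipschitz $F$ satisfies*
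$$\max_{\theta\in\Theta_d}\mathbb E\|F(\theta+sW)-\theta\|^2\ge c\,s^2\log d.$$

Dividing the noise by $K$ corresponds to multiplying the sample size by $K^2$. For a Gaussian mean, the worst-case cost of a Lipschitz constant $L>1$ is therefore exactly a factor $\{L/(L-1)\}^2$ in sample size. By part (iii), a smaller factor fails even if the risk may grow to a constant multiple of $r(\theta)^2+s^2$.

Part (i) is needed for coefficient error under multicollinearity, where the loss and the noise define different metrics. Lemma 1 does not apply directly in that case. The proof applies it on the product of the data space and the target space, to exponential weights placed on the graph of $\delta$. It draws on the risk calculation for exponential weights [15,16] and on Gaussian sample cloning [17]. Part (iii) rests on the detection threshold for a sparse mean [18].

## 4. The Stabilized Estimator

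### 4.1. Definition

Fix $\eta\in(0,1)$ and suppose that
$$\sqrt n+2\sqrt p\le(1-\eta)\sqrt N. \tag{5}$$
Replace $\mathbf x$ by $\Sigma^{-1/2}\mathbf x$, $y$ by $y/\sigma$ and $\beta$ by $\theta=\Sigma^{1/2}\beta/\sigma$, and divide all estimates by $a$. Then $\Sigma=\mathbf I_p$ and $\sigma=a=1$, and the target is $A\theta$ with $\|A\|=1$. Define
$$g=\frac{\eta\sqrt N}{4},\quad \tau=\frac1{\sqrt N-\sqrt p-2g},\quad K^2=1+\frac\eta4,\quad b^2=\frac{\eta\tau^2}{8},\quad s_1=K^2\tau .$$
These choices and Equation (5) give
$$N^{-1/2}\le\tau\le2N^{-1/2},\qquad s_1^{-1}\ge\tau^{-1}-g\ge\sqrt n+\sqrt p+g,\qquad \tau^2+2b^2=K^2\tau^2. \tag{6}$$
The construction has four stages.

*Transfer to a Gaussian mean.* Given $Z\sim\mathcal N(\theta,s_1^2\mathbf I_p)$, draw an independent standard Gaussian $n\times p$ matrix $\mathbf X_0$ conditioned on $\|\mathbf X_0\|\le1/s_1$. Put
$$\mathbf y_0=\mathbf X_0Z+(\mathbf I_n-s_1^2\mathbf X_0\mathbf X_0^\top)^{1/2}W.$$
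Given $\mathbf X_0$, this vector has law $\mathcal N(\mathbf X_0\theta,\mathbf I_n)$. Let $\delta_0(Z)=\mathbb E[\delta(\mathbf X_0,\mathbf y_0)\mid Z]$, set to zero where it is undefined. The conditioning event has probability at least $1-e^{-g^2/2}$, by Equation (6) and fact (G1) of Section S1. Thus $\delta_0$ has root mean squared error at most
$$r_1=r_1(\theta)=(1-e^{-g^2/2})^{-1/2}\,r(\theta).$$

*Lipschitz version and local standard error.* Apply Theorem 1(i) to $\delta_0$ with $s=K\tau$. This gives a map $F$ with Lipschitz constant $L=12K/(K-1)$. Put
$$F_1(z)=\mathbb EF(z+bW),\qquad F_2(z)=\{\mathbb E\|F(z+bW)-F_1(z)\|^2\}^{1/2},$$
and define $f=(f_1,f_2)$ by $f_j(z)=\mathbb EF_j(z+bW)$.

*Fits on subsets.* For a set $I$ of nonmissing rows, let $G_I=\mathbf X_I^\top\mathbf X_I$. Call $I$ *regular* if $G_I\succeq\tau^{-2}\mathbf I_p$. For regular $I$, with least-squares fit $\hat\theta_I$, define
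$$\nu_I=\mathcal N(\hat\theta_I,\ \tau^2\mathbf I_p-G_I^{-1}),\qquad U_I=(T_I,R_I)=\int f\,d\nu_I. \tag{7}$$
Here $T_I\in\mathbb R^q$ is an estimate and $R_I\ge0$ is a measure of its variability. The subscript $*$ denotes the set of all $N$ rows.

**Lemma 2** (Stability under deletion)**.** *Under Assumption 1 and Equation (5), there are $c_0,C_0,N_0>0$, depending only on $\eta$, with the following property. If $N\ge N_0$ and $r(\theta)<\infty$, then on an event $\mathcal E$ of probability at least $1-N^{-10}$, every $J$ with $k=N-|J|\le c_0N$ is regular and*
$$\|U_*-U_J\|\le C_0\lambda_k(R_*+\lambda_k). \tag{8}$$
*On the same event,*
$$\max\{R_*,\|T_*-A\theta\|\}\le r_1+C_0\lambda_1. \tag{9}$$

*Selection of a subset.* Choose $c\in(0,c_0/2]$ with $4C_0\{2c\log(e/(2c))\}^{1/2}\le1/2$, and put $m=\lfloor cN\rfloor$. Call $I$ *stable* if $|I|\ge N-m$ and every $J\subseteq I$ with $|I\setminus J|\le m$ is regular and satisfies
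$$\|U_I-U_J\|\le4C_0\lambda_{N-|J|}\,(R_I+\lambda_{N-|J|}). \tag{10}$$
The estimator is $T=T_I$ for a largest stable $I$, with ties broken in a fixed order. If there is no stable set, $T$ is $A$ times the minimum-norm least-squares fit.

Searching for a subset that withstands further deletion follows the resilience principle of [19]. Including $R_I$ lets the threshold adapt to the unknown $r(\theta)$.

### 4.2. Theoretical Properties

**Theorem 2** (Accuracy and outlier sensitivity)**.** *For every $\eta\in(0,1)$ there are $c,C,N_0>0$, depending only on $\eta$, such that the following holds. Suppose that Assumption 1 and Equation (5) hold and that $N\ge N_0$. Let $\delta$ be any reference estimator, and let $T$ be the estimator of Section 4.1 on the original scale. Then, for every $\beta\in\mathbb R^p$,*
$$\{\mathbb E_\beta\|T(D)-B\beta\|^2\}^{1/2}\le(1+N^{-2})\,r(\beta)+aN^{-2}. \tag{11}$$
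*Moreover, with probability at least $1-N^{-10}$, simultaneously for all $1\le k\le cN$ and all $k$-modifications $D'$ of $D$,*
$$\|T(D')-T(D)\|\le C\left\{r(\beta)\sqrt{\frac{k\log(eN/k)}{N}}+a\,\frac{k\log(eN/k)}{N}\right\} \tag{12}$$
*and*
$$\|T(D')-B\beta\|\le(1+C\lambda_k)\,r(\beta)+Ca(\lambda_1+\lambda_k^2). \tag{13}$$

No data-dependent quantity is held fixed in Equation (12): the entire estimator is recomputed on $D'$. The constants do not depend on $p$, $\Sigma$, $\beta$ or $\delta$. In Equation (13), the factor multiplying the reference error is close to one when the contamination fraction is small.

The two terms of Equation (12) correspond to the variance and mean obstructions of [11]. The next proposition gives their regression counterparts.

**Proposition 1** (Lower bounds)**.** *Under Assumption 1, let $\mathcal V\subseteq\mathbb R^p$ be a subspace, let $P$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal V$, and put $A_{\mathcal V}=\sigma B\Sigma^{-1/2}P$. Let $T$ be any estimator based on $N$ rows with root mean squared error at most $\bar r<\infty$ on $\mathcal V$. Fix $1\le k\le N$. Suppose that for each $\beta\in\mathcal V$, with probability at least $1-\alpha$, no replacement of at most $k$ rows moves $T$ by more than $w$. Then, with $\alpha'=\alpha+4^{-k}$,*
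$$w\ge\frac{\sqrt k}{N}\|A_{\mathcal V}\|_F-4\bar r\alpha^{1/4},\qquad w\ge(1-\sqrt{\alpha'})\frac{k}{4N}\|A_{\mathcal V}\|-2\bar r\sqrt{\alpha'}. \tag{14}$$

**Remark 1** (Scope of Proposition 1)**.** Take prediction error, let $N$ be of order $n$, and let $\delta$ be least squares on a subspace $\mathcal V$ of dimension $d\le n/2-1$. On $\mathcal V$ one has $r(\beta)^2=\sigma^2d/(n-d-1)$, while $\|A_{\mathcal V}\|_F=\sigma\sqrt d$ and $\|A_{\mathcal V}\|=a$. For any estimator satisfying Equation (11), Equation (14) with $\alpha=N^{-10}$ forces movement of order $r(\beta)\sqrt{k/N}$. It also forces order $ak/N$ once $k\ge2\log N$. Equation (12) is therefore sharp up to logarithms for each such $d$. This does not assert optimality for every individual reference estimator.

## 5. Application to Tuned Ridge Regression

The reference estimator may be the complete ATLAS-Ridge procedure [5], including its preliminary fit, scale and scatter estimates, loss calibration and cross-validated penalty. Theorem 2 needs no continuity of these steps and no uniqueness of their optimizers. Under Assumption 1, whatever accuracy the procedure attains at the central model, for any orientation of $\beta$, is available from $N$ observations together with Equation (12).

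A gain in accuracy also yields a gain in stability. Suppose that a tuned ridge rule has prediction risk $\sigma^2d_{\rm eff}/n$ at the true $\beta$, and that $N$ is of order $n$. With the stated probability, one arbitrary row then moves its stabilized version by at most a constant times
$$\frac{\sigma}{N}\left(\sqrt{d_{\rm eff}\log N}+\log N\right).$$
By Proposition 1 with $\mathcal V=\mathbb R^p$, the corresponding guarantee for a regression equivariant estimator with prediction risk at most $\sigma^2$ cannot be below order $\sigma\sqrt p/N$ at any $\beta$. When multicollinearity makes $d_{\rm eff}\log N+\log^2N$ much smaller than $p$, the stabilized ridge rule has a smaller bound than any such estimator can have.

The result has three limitations. First, $T$ uses the Gaussian model and the true $\Sigma$ and $\sigma$, even if the reference estimator does not. Second, the construction involves high-dimensional integrals and a search over subsets, so it establishes what is statistically attainable and does not supply a fast algorithm. Third, Equation (12) holds with high probability for the uncontaminated sample, not for every possible dataset, and its logarithmic factors are not shown to be necessary.

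## 6. Conclusions

Under known Gaussian design and error laws, the instability of data-driven tuning can be separated from its accuracy. Subject to Equation (5), every estimator has a version on a larger sample with essentially no larger risk. With high probability, the movement of that version under arbitrary row replacement is governed by the reference error at the true coefficient vector and by the contamination fraction. For a Gaussian mean, the exchange between a Lipschitz constant $L$ and a noise ratio $K$ is exactly $1/L+1/K=1$. Unknown design covariance and scale, efficient computation and the logarithmic factors remain open.

## Supplementary Materials

### S1. Standard Gaussian Facts

The following facts are used without further proof.

**(G1)** [20] (Theorem II.13). The norm of a standard Gaussian $i\times j$ matrix has mean at most $\sqrt i+\sqrt j$, and it exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$. For $i\ge j$, its smallest singular value is below $\sqrt i-\sqrt j-t$ with probability at most $e^{-t^2/2}$.

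**(G2)** [21]. A real $L$-Lipschitz function of $W$ exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. The maximum of $j$ such functions, each centered, has mean at most $L\sqrt{2\log j}$.

**(G3)** (Poincaré inequality [21]). For Gaussian $V$ and a Lipschitz map $h$ with Jacobian $\nabla h$,
$$\mathbb E\|h(V)-\mathbb Eh(V)\|^2\le\|\operatorname{Cov}V\|\;\mathbb E\|\nabla h(V)\|_F^2.$$

### S2. Proof of Theorem 1

By rescaling, take $s=1$.

**Part (i).** Put $t=(K^2-1)/2$, $\gamma=8(1+1/t)$ and $\kappa=\sqrt{\gamma/t}$. Define the graph map $\Gamma(u)=(\kappa u,\delta(u))\in\mathbb R^{d+q}$. For $w\in\mathbb R^{d+q}$, let $\rho_w$ be the probability measure on $\mathbb R^d$ with density proportional to $\exp\{-\|w-\Gamma(u)\|^2/(2\gamma)\}$. The function
$$\psi(w)=\gamma\log\int\exp\left\{\frac{\langle w,\Gamma(u)\rangle-\|\Gamma(u)\|^2/2}{\gamma}\right\}du$$
is finite everywhere, because of the first block of $\Gamma$. It is therefore smooth and convex, with
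$$M(w):=\nabla\psi(w)=\int\Gamma\,d\rho_w,\qquad \nabla M(w)=\gamma^{-1}\operatorname{Cov}_{\rho_w}(\Gamma).$$
Write $M=(M_1,M_2)$ for the two blocks, and let $\mu_y=\mathcal N(y,t\mathbf I_d)$.

The main step is the following inequality. For fixed $y\in\mathbb R^d$ and $v\in\mathbb R^q$, and centered Gaussian $\zeta$ with covariance $\Omega\preceq(\gamma/2)\mathbf I_q$,
$$\mathbb E\|M(\kappa y,v+\zeta)-(\kappa y,v)\|^2\le Q(y,v):=\int\|\delta-v\|^2d\mu_y. \tag{S1}$$

To prove it, assume $Q(y,v)<\infty$, and put $z=v+\zeta$ and $\rho=\rho_{(\kappa y,z)}$. The density of $\rho$ with respect to $\mu_y$ is proportional to $\exp\{-\|z-\delta\|^2/(2\gamma)\}$. With KL denoting Kullback–Leibler divergence, Jensen's inequality gives
$$2\gamma\,\mathrm{KL}(\rho\|\mu_y)+\int\|z-\delta\|^2d\rho=-2\gamma\log\int e^{-\|z-\delta\|^2/(2\gamma)}d\mu_y\le\int\|z-\delta\|^2d\mu_y. \tag{S2}$$
The variational formula for KL, applied to linear functions, gives $2t\,\mathrm{KL}(\rho\|\mu_y)\ge\|\int u\,d\rho-y\|^2$. Equivalently, $2\gamma\,\mathrm{KL}(\rho\|\mu_y)\ge\|M_1-\kappa y\|^2$. Expanding the squares in Equation (S2), with $\bar\delta=\int\delta\,d\mu_y$, now yields
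$$\|M-(\kappa y,v)\|^2+\operatorname{tr}\operatorname{Cov}_\rho(\delta)\le Q(y,v)+2\langle\zeta,M_2-\bar\delta\rangle .$$
Equation (S2) also shows that $\|z-M_2\|^2+\operatorname{tr}\operatorname{Cov}_\rho(\delta)\le2\|\zeta\|^2+2Q(y,v)$. This justifies Gaussian integration by parts:
$$2\,\mathbb E\langle\zeta,M_2-\bar\delta\rangle=\frac2\gamma\,\mathbb E\operatorname{tr}\{\Omega\operatorname{Cov}_\rho(\delta)\}\le\mathbb E\operatorname{tr}\operatorname{Cov}_\rho(\delta)<\infty.$$
Equation (S1) follows.

Apply Lemma 1 to $M$ with noise ratio $2$, and let $F_0$ be the second block of the resulting 2-Lipschitz map. Define
$$F(Y)=\mathbb E_{W'}F_0\big(\kappa(Y+\sqrt t\,W'),\ A(Y-W'/\sqrt t)\big).$$
Its Lipschitz constant is at most
$$2\sqrt{1+\kappa^2}=\frac{2\sqrt{t^2+8t+8}}{t}\le\frac{6(2t+1)}{t}=\frac{12K^2}{K^2-1}\le\frac{12K}{K-1}.$$

For $Y=\theta+W$, the jointly Gaussian vectors $y=Y+\sqrt t\,W'$ and $\xi=A(W-W'/\sqrt t)$ are uncorrelated, hence independent. Also $\operatorname{Cov}(2\xi)\preceq4(1+1/t)\mathbf I_q=(\gamma/2)\mathbf I_q$. Use Equation (3) with center $(\kappa y,A\theta)$ and perturbation $(0,\xi)$, and then use Equation (S1) conditionally on $y$. Together with Jensen's inequality, this gives
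$$\mathbb E\|F(Y)-A\theta\|^2\le\mathbb E\,Q(y,A\theta)=r(\theta)^2,$$
where the equality holds because $1+2t=K^2$.

**Part (ii).** Let $\mathcal L$ be the convex set of $K/(K-1)$-Lipschitz maps, and write $\mathcal R(F,\theta)=\mathbb E\|F(\theta+W)-\theta\|^2$. Only points with $r(\theta)<\infty$ need be considered. Take finitely many of them, $\theta_1,\dots,\theta_j$, and a prior $\pi$ on these points. The posterior mean at noise level $K$ is the gradient of the convex function
$$w\mapsto K^2\log\sum_i\pi_i\exp\{(\langle w,\theta_i\rangle-\|\theta_i\|^2/2)/K^2\}.$$
Its Bayes risk is at most that of $\delta$. Lemma 1 therefore gives $F\in\mathcal L$ with
$$\sum_i\pi_i\{\mathcal R(F,\theta_i)-r(\theta_i)^2\}\le0. \tag{S3}$$

Let $\mathcal C$ be the set of vectors that are coordinatewise at least $(\mathcal R(F,\theta_i)-r(\theta_i)^2)_i$ for some $F\in\mathcal L$. It is convex. If it were disjoint from $(-\infty,\epsilon)^j$ for some $\epsilon>0$, separation would give a probability vector $\pi$ with $\langle\pi,x\rangle\ge\epsilon$ on $\mathcal C$, contrary to Equation (S3). Hence any finite family of constraints $\mathcal R(F,\theta)\le r(\theta)^2+\epsilon$, with positive tolerances, can be met in $\mathcal L$.

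Each such constraint bounds $\|F(\theta)\|$. By the Arzelà–Ascoli theorem and Fatou's lemma, it defines a subset of $\mathcal L$ that is compact for locally uniform convergence. The finite intersection property gives one $F$ satisfying all the constraints, which is Equation (4).

**Part (iii).** Choose $\epsilon>0$ so that $K'=(1+2\epsilon)K$ satisfies $K'-L(K'-1)>0$. Put $h=\sqrt{2\log d}$, $\mu=K'h$ and $\Theta_d=\{0,\mu e_1,\dots,\mu e_d\}$. Let $\delta_d(y)$ have coordinates $\mu\mathbf 1\{y_j>(1+\epsilon)Kh\}$. On $\Theta_d$, Gaussian tail bounds give
$$r(\theta)^2\le\mu^2\big(d^{\,1-(1+\epsilon)^2}+d^{-\epsilon^2}\big)\longrightarrow0.$$

Let $F$ be $L$-Lipschitz, with risk at most $\varrho^2$ on $\Theta_d$ at unit noise. Define $u$ by $\mathbb P(W_1>u)=1/d$, so that $u/h\to1$. Take an independent uniform index $j$ and put $Y=W+\mu e_j$. Obtain $Y'$ from $W$ by replacing coordinate $j$ with an independent standard Gaussian variable conditioned to exceed $u$.

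The density of $Y'$ with respect to the law of $W$ is the number of coordinates exceeding $u$. Its second moment is at most $2$, so $\mathbb E\|F(Y')\|\le\sqrt2\,\varrho$. On the other hand, $\mathbb E\|F(Y)\|\ge\mu-\varrho$, and $\mathbb E\|Y-Y'\|\le\mu-u+2$ for large $d$. Consequently
$$(1+\sqrt2)\varrho\ge\mu-L(\mu-u+2)=\{K'-L(K'-1)+o(1)\}\,h.\qquad\square$$

### S3. Proof of Lemma 2

Here and in Section S4, the normalization of Section 4.1 is in force. The letter $C$ denotes constants depending only on $\eta$. Both $b$ and $\tau$ are of order $N^{-1/2}$, and $p\le N/4$.

*Step 1: Properties of $f$.* The decomposition of a second moment into squared mean and variance shows that $(F_1,F_2)$ is $L$-Lipschitz. Hence so is $f$. Since $\partial_jF_1(z)=b^{-1}\mathbb E[\{F(z+bW)-F_1(z)\}W_j]$, Bessel's inequality gives $\|\nabla F_1\|_F\le F_2/b$. Therefore
$$\|\nabla f(z)\|_F\le f_2(z)/b+L. \tag{S4}$$
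For $Z=\theta+\tau W+bW'$, Equation (6) gives
$$\mathbb E\|F_1(Z)-A\theta\|^2+\mathbb EF_2(Z)^2=\mathbb E\|F(\theta+K\tau W)-A\theta\|^2\le r_1^2.$$
By Jensen's inequality,
$$\mathbb E\|f_1(\theta+\tau W)-A\theta\|^2\le r_1^2,\qquad \mathbb Ef_2(\theta+\tau W)\le r_1. \tag{S5}$$

Next, let $N^{-1/2}\le\lambda\le1$, and let $V$ be centered Gaussian with $\|\operatorname{Cov}V\|\le C\lambda^2/N$. Then
$$\mathbb E\|f(z+V)-f(z)\|\le C\lambda\{f_2(z)+\lambda\}\qquad\text{for every }z. \tag{S6}$$
To see this, take a unit vector $e$ and put $\phi=\langle e,(F_1,F_2)\rangle$. The Hessian of $\langle e,f\rangle$ is $b^{-1}\mathbb E[\nabla\phi(z+bW)W^\top]$. By Bessel's inequality, its Frobenius norm is at most $L/b$. Differentiating $\mathbb E\langle e,f(z+\sqrt t\,V)\rangle$ over $0<t<1$ gives
$$\|\mathbb Ef(z+V)-f(z)\|\le\frac{L}{2b}\|\operatorname{Cov}V\|_F\le C\lambda^2\sqrt{p/N}\le C\lambda^2.$$
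By (G3), the standard deviation of $f_2(z+V)$ is at most $C\lambda/\sqrt N\le C\lambda^2$. Thus $\{\mathbb Ef_2(z+V)^2\}^{1/2}\le f_2(z)+C\lambda^2$. Applying (G3) again with Equation (S4),
$$\{\mathbb E\|f(z+V)-\mathbb Ef(z+V)\|^2\}^{1/2}\le\frac{C\lambda}{\sqrt N}\left\{\frac{f_2(z)+C\lambda^2}{b}+L\right\}\le C\lambda\{f_2(z)+\lambda\}.$$
These bounds prove Equation (S6).

*Step 2: A coupling for one deleted set.* Choose $c_0\in(0,1/2)$ with $c_0\log(e/c_0)\le\eta^2/640$. Fix a set $S$ of $k$ rows, $1\le k\le c_0N$, and let $J$ be its complement. Write $\ell=\ell_k$, $\lambda=\lambda_k$, $G=G_*$ and $\hat\theta=\hat\theta_*$. Then $\ell\le g^2/40$ and $\sqrt N-\sqrt{N-k}\le g$. Call an event *likely* if its complement has probability at most $Ce^{-20\ell}$.

By (G1), it is likely that $J$ is regular and that
$$\|\mathbf X_S\|\le C\sqrt{p+\ell},\qquad \|G\|\le CN,\qquad \|\varepsilon\|\le C\sqrt N.$$
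In that case the full set is regular too, and $\|\hat\theta_J-\theta\|\le\tau\|\varepsilon\|\le C$. Given the rows in $J$, the vector $\mathbf e=\mathbf y_S-\mathbf X_S\hat\theta_J$ has law $\mathcal N(0,(1+\|\hat\theta_J-\theta\|^2)\mathbf I_k)$. Hence $\|\mathbf e\|\le C\sqrt\ell$ is also likely. Work on these events.

The normal equations give
$$\hat\theta-\hat\theta_J=G^{-1}\mathbf X_S^\top\mathbf e,\qquad \Lambda:=G_J^{-1}-G^{-1}=G^{-1}\mathbf X_S^\top\mathbf X_SG_J^{-1}\succeq0.$$
Given the data, draw $Z_J\sim\nu_J$ and, independently, $H\sim\mathcal N(\hat\theta-\hat\theta_J,\Lambda)$. Then $Z=Z_J+H$ has law $\nu_*$, and $H$ lies in
$$\mathcal H=\operatorname{range}(G^{-1}\mathbf X_S^\top).$$
Let $\mathbb E'$ and $\mathbb P'$ refer to these draws. The matrix $\Lambda$ has rank at most $k$ and norm at most $\tau^4\|\mathbf X_S\|^2$. Therefore, with $h=C\sqrt{(p+\ell)\ell}/N$,
$$\mathbb E'\|H\|^2\le h^2,\qquad \mathbb P'(\|H\|>h)\le e^{-20\ell},\qquad \|U_*-U_J\|\le\mathbb E'\|f(Z-H)-f(Z)\|. \tag{S7}$$
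If $p\le640\ell$, the last quantity is at most $Lh\le C\lambda^2$, as required.

*Step 3: The case $p>640\ell$.* The dependence on $p$ is removed by using the random orientation of $\mathcal H$, as in Milman's argument for random sections [22].

In the polar decomposition of the Gaussian design, $O=\mathbf XG^{-1/2}$ is a uniformly distributed orthonormal frame independent of $G$. Moreover $\hat\theta-\theta=G^{-1/2}O^\top\varepsilon$, and $O^\top\varepsilon$ is standard Gaussian given $(O,G)$. Thus $O$ is independent of $(\hat\theta,G)$.

It follows that $G^{1/2}\mathcal H=\operatorname{range}(O_S^\top)$ is a uniformly distributed $k$-dimensional subspace independent of $(\hat\theta,G)$. On an enlarged probability space, it is the range of a standard Gaussian $p\times k$ matrix $\Xi$ independent of $(\hat\theta,G)$. By (G1), it is likely that the smallest singular value of $\Xi$ is at least $\sqrt p/2$. Every vector of $\mathcal H$ with norm at most $h$ then equals $G^{-1/2}\Xi u$ for some $u$ with
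$$\|u\|\le2\|G\|^{1/2}h/\sqrt p\le u_0:=C\lambda.$$
Define
$$\Phi(\Xi)=\int\sup_{\|u\|\le u_0}\|f(z+G^{-1/2}\Xi u)-f(z)\|\,\nu_*(dz).$$
On the likely events, Equation (S7) and the Cauchy–Schwarz inequality give
$$\|U_*-U_J\|\le\Phi(\Xi)+Lhe^{-10\ell}\le\Phi(\Xi)+C\lambda^2. \tag{S8}$$

To bound $\Phi$, condition only on $(\hat\theta,G)$, with $G\succeq\tau^{-2}\mathbf I_p$. This fixes $\nu_*$ and $R_*$ and leaves $\Xi$ standard Gaussian. For fixed $z$ and $u$, the norm inside the supremum has mean at most $C\lambda\{f_2(z)+\lambda\}$, by Equation (S6). It is $L\tau u_0$-Lipschitz in $\Xi$ for the Frobenius norm.

The ball $\|u\|\le u_0$ has a net of mesh $u_0\sqrt{k/N}$ with at most $(3\sqrt{N/k})^k\le e^{2\ell}$ points. By (G2), maximizing over the net adds at most $2L\tau u_0\sqrt\ell\le C\lambda^2$ to the bound on the mean. Passing from the net to the ball adds at most
$$L\tau u_0\sqrt{k/N}\;\mathbb E\|\Xi\|\le C\lambda^2.$$
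Integration over $z$ shows that the conditional mean of $\Phi$ is at most $C\lambda(R_*+\lambda)$. Since $\Phi$ is also $L\tau u_0$-Lipschitz, (G2) shows that it exceeds this mean by $L\tau u_0\sqrt{40\ell}\le C\lambda^2$ with conditional probability at most $e^{-20\ell}$. Together with Equation (S8), this makes Equation (8) likely for the fixed set $S$.

*Step 4: All deleted sets.* There are at most $e^{\ell_k}$ sets of size $k$. The total failure probability is therefore at most $C\sum_ke^{-19\ell_k}\le CN^{-18}$.

Finally, given a regular design, $\hat\theta=\theta+G^{-1/2}W$. Averaging $\nu_*$ over $W$ gives exactly $\mathcal N(\theta,\tau^2\mathbf I_p)$. By Equation (S5),
$$\mathbb E[\|T_*-A\theta\|^2\mid\mathbf X]\le r_1^2,\qquad \mathbb E[R_*\mid\mathbf X]\le r_1. \tag{S9}$$
Both $R_*$ and $\|T_*-A\theta\|$ are $L\tau$-Lipschitz in $W$. By (G2), Equation (9) fails with probability at most $2e^{-20\ell_1}$ for a suitable $C_0$. Taking $N_0$ large completes the proof. □

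### S4. Proof of Theorem 2

Assume $r(\theta)<\infty$, since otherwise there is nothing to prove. The choice of $c$ ensures $4C_0\lambda_j\le1/2$ for $j\le2m$. For $R,R',\lambda\ge0$,
$$|R-R'|\le\tfrac12(R+\lambda)\quad\Longrightarrow\quad\tfrac12(R+\lambda)\le R'+\lambda\le\tfrac32(R+\lambda). \tag{S10}$$

*Every large subset of the clean sample is stable.* Work on $\mathcal E$. Let $|I|\ge N-m$, let $J\subseteq I$ with $|I\setminus J|\le m$, and put $\lambda=\lambda_{N-|J|}$. Lemma 2 applies to both sets. With Equation (S10), it gives
$$\|U_I-U_J\|\le2C_0\lambda(R_*+\lambda)\le4C_0\lambda(R_I+\lambda).$$
Thus $I$ is stable. In particular, $T(D)=T_*$.

*Movement under modification.* Let $D'$ be a $k$-modification with $k\le m$, and let $I_0$ be the set of unchanged rows. Stability of a set depends only on its own rows, so $I_0$ is stable in $D'$. The set $I$ selected from $D'$ therefore omits at most $k$ rows. The intersection $J=I\cap I_0$ omits at most $2k$ rows, and $|I\setminus J|\le k$.

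Use primes for quantities computed from $D'$, and put $\lambda=\lambda_{2k}$. Since $U'_J=U_J$, Equations (8) and (10) give
$$\|U_*-U_J\|\le C_0\lambda(R_*+\lambda),\qquad \|U'_I-U_J\|\le4C_0\lambda(R'_I+\lambda).$$
Two applications of Equation (S10) yield $R'_I+\lambda\le2(R_J+\lambda)\le3(R_*+\lambda)$. Hence
$$\|T(D')-T(D)\|\le13C_0\lambda_{2k}(R_*+\lambda_{2k}).$$
Now $\lambda_1\le\lambda_k$ and $\lambda_{2k}\le\sqrt2\,\lambda_k$. Also $r_1\le(1+N^{-3})r(\theta)$ for large $N$. Equation (9) then proves Equations (12) and (13).

*Risk.* By Equation (S9), $\mathbb E[\|T-A\theta\|^2\mathbf 1_{\mathcal E}]\le r_1^2$. It remains to control the error outside $\mathcal E$.

Equation (S5) gives $\|f_1(\theta)-A\theta\|\le r_1+L\tau\sqrt p$. Every regular subset $I$ of the clean sample satisfies $\|\hat\theta_I-\theta\|\le\tau\|\varepsilon\|$. Whenever a stable set exists, it follows that
$$\|T-A\theta\|\le r_1+2L\tau\sqrt p+L\tau\|\varepsilon\|.$$
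Otherwise the error is at most $\|\hat\theta_*-\theta\|$. Its square is a ratio of independent $\chi^2_p$ and $\chi^2_{N-p+1}$ variables, so
$$\mathbb E\|\hat\theta_*-\theta\|^4=\frac{p(p+2)}{(N-p-1)(N-p-3)}\le C.$$
In all cases, the error is at most $r_1$ plus a variable whose fourth moment is at most $C$. Hölder's inequality gives
$$\{\mathbb E\|T-A\theta\|^2\}^{1/2}\le r_1+r_1N^{-5}+CN^{-5/2}.$$
This implies Equation (11) for large $N_0$. Returning to the original scale restores the factor $a$. □

### S5. Proof of Proposition 1

Use whitened rows and parameters $\theta$ in the range of $P$, without rescaling $T$. Write $A=A_{\mathcal V}$, which may be assumed nonzero, and put $h(\theta)=\mathbb E_\theta T$. Then $\|h(\theta)-A\theta\|\le\bar r$.

*First bound.* Let $\mathbf s=\sum_i\mathbf x_i\varepsilon_i$ be the score. The model is regular and the second moment of $T$ is locally bounded, so $h$ may be differentiated under the expectation [23] (Chapter I, Section 7). Within the range of $P$, this gives $\operatorname{div}(A^\top h)=\mathbb E_\theta\langle T,A\mathbf s\rangle$. Averaging over balls of growing radius, and using the boundedness of $h(\theta)-A\theta$, yields
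$$\|A\|_F^2\le\sup_\theta\mathbb E_\theta\langle T,A\mathbf s\rangle.$$

The score is $N/k$ times the average of $\mathbf s_S=\sum_{i\in S}\mathbf x_i\varepsilon_i$ over sets $S$ of size $k$. Let $T^S$ be the estimate after the rows in $S$ are redrawn independently. It is independent of $\mathbf s_S$. Also $\mathbb E\|A\mathbf s_S\|^2=k\|A\|_F^2$ and $\mathbb E\|A\mathbf s_S\|^4\le9k^2\|A\|_F^4$. Splitting according to the assumed stability event and applying Hölder's inequality,
$$\mathbb E\langle T,A\mathbf s_S\rangle=\mathbb E\langle T-T^S,A\mathbf s_S\rangle\le(w+2\sqrt3\,\bar r\alpha^{1/4})\sqrt k\,\|A\|_F.$$
The first bound follows.

*Second bound.* Choose a unit vector $v$ in the range of $P$ with $\|Av\|=\|A\|$, and put $t=k/(4N)$. The row laws at $\theta$ and $\theta+tv$ have total variation distance at most $t\,\mathbb E|\mathbf x^\top v|/\sqrt{2\pi}=t/\pi$. Under independent maximal couplings, more than $k$ rows differ with probability at most $\{e/(4\pi)\}^k\le4^{-k}$. Therefore
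$$\|h(\theta+tv)-h(\theta)\|\le w+\sqrt{\alpha'}\,(2\bar r+t\|A\|).$$
Sum this inequality over $j$ consecutive steps, divide by $j$, and let $j\to\infty$. Since $\|h(jtv)-h(0)\|\ge jt\|A\|-2\bar r$, the right-hand side is at least $t\|A\|$. This is the second bound. □
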